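\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Two-Lemma Convergence Proof\\ for Flexible Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns FlexGT and Acc-FlexGT, the stochastic gradient tracking methods of Huang, Xu, Chai, Chen, and Johansson, which take several local steps and several communication steps per round. Their convergence theorem covers strongly convex, convex, and nonconvex objectives, and its proof uses seven lemmas and two ways of decoupling the errors. We obtain all three cases by adding two short lemmas. The main observation is that one bias--variance bound removes the gradient noise and the local steps from the network analysis. The proof keeps the original Lyapunov function, applies to every stepsize the original proof allows, and gives the stated constants or better ones.
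\end{abstract}

\section{Introduction}

Learning from data held by many devices, like estimation in a sensor network, asks $n$ nodes to solve
\begin{equation}\label{prob}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],
\end{equation}
where node $i$ samples only from its own distribution $\mathcal D_i$ and talks only to its neighbors. Huang \textit{et al.}~\cite{flexgt} proposed FlexGT and Acc-FlexGT for this problem. Their study of the trade-off between communication and computation rests on one convergence theorem~\cite[Theorem~1]{flexgt}, of which we give a simpler proof.

\subsection{Literature Review}

Gradient tracking (GT) corrects for differences among the $f_i$ with a running estimate of the average gradient~\cite{xu,next,diging,quli}. With exact gradients, the consensus and tracking errors are controlled by the triangle inequality, as in Qu and Li~\cite{quli}. With stochastic gradients, the tracker is correlated with the noise. Pu and Nedi\'c~\cite{pu} and Xin \textit{et al.}~\cite{xin} therefore expand mean squares and estimate the cross terms, and local steps add a drift estimate~\cite{kgt}. The proof in~\cite{flexgt} is of this kind. It concludes with a Lyapunov function in the convex cases and with a coupled pair of accumulated errors in the nonconvex case.

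Other analyses treat the two network errors jointly. Koloskova \textit{et al.}~\cite{kls} and Alghunaim and Yuan~\cite{ay} obtain sharper rates for symmetric mixing, by unrolling the recursion and by changing coordinates, respectively. The closest short proofs are the one-step Lyapunov arguments of Alghunaim~\cite{a26} and Alghunaim \textit{et al.}~\cite[Theorem~1]{acs}. They subtract the stochastic gradient from the tracker and center the result at a minimizer. They treat convex objectives without local steps, and their Lyapunov functions contain the transformed variable, so they do not yield the theorem of~\cite{flexgt}. A transformed tracker is also used in~\cite{stgt}, for a different algorithm. We know of no other proof of that theorem.

Several of our tools are borrowed. A single weighted norm for both network errors appears in~\cite{ay,a26,acs}, and the root-mean-square triangle inequality is applied to a tracker in~\cite{pan}. Inequality~\eqref{oracle} views the averaged gradient as an inexact oracle~\cite{dgn}, as in~\cite{jxm,quli}. Keeping a negative multiple of its squared norm in the descent inequality is the device used for nonconvex objectives in~\cite{xin}.

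\subsection{Contributions}

The strongly convex statement is itself a Lyapunov inequality, and our proof remains a Lyapunov argument. Two observations remove most of its steps (see Table~\ref{tab:compare}).
\begin{itemize}
\item All trackers within a round have the same conditional mean. So does the tracker sent to the neighbors, once the change in the exact gradients is subtracted. One bound, \eqref{noise}, thus covers all of them. After it, the triangle inequalities of deterministic GT apply, with no inner-loop analysis, noise cross terms, or change of variables.
\item The functions $\|x-x^*\|^2$ and $2(f(x)-f^*)/L$ satisfy the same descent inequality. Its spare term cancels the only term through which the objective enters the network error. The three cases therefore need no separate decoupling arguments.
\end{itemize}

\begin{table}[t]
\centering
\caption{Steps of the proof in~\cite{flexgt} and their replacements}
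\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
\textbf{In~\cite{flexgt}} & \textbf{Here}\\ \hline
Lemmas 2 and 3 (optimality gap, descent) & Lemma~\ref{lem:descent}\\
Lemma 4 (client divergence) & the Pythagorean identity \eqref{pyth}\\
Lemmas 5 and 6 (consensus error, GT error) & Lemma~\ref{lem:network}\\
Lemmas 7 and 8 (accumulated errors) and their decoupling & not needed\\ \hline
\end{tabular}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:problem} recalls the setting. Section~\ref{sec:main} states the theorem and compares it with the original, Section~\ref{sec:analysis} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. With $\one$ the vector of ones, let $\bJ=\one\one^\top/n$. If $\bx\in\R^{n\times p}$ has rows $x_i$, then $\bar x$ is their mean, $\tx=(\bI-\bJ)\bx$, and $\nabla F(\bx)$ has rows $\nabla f_i(x_i)$. For every $z\in\R^p$,
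\begin{equation}\label{pyth}
\frac1n\sum_{i=1}^n\|x_i-z\|^2=\|\bar x-z\|^2+\frac1n\|\tx\|^2 .
\end{equation}
The root-mean-square norm of a random matrix is $|\bx|:=(\E\|\bx\|^2/n)^{1/2}$.

\section{Problem Formulation and Algorithm}\label{sec:problem}

\subsection{Assumptions}

\begin{Ass}[Convexity]\label{ass:convex}
The function $f$ has a minimizer $x^*$, and for some $\mu\ge0$ and all $i,x,z$,
\[
f_i(z)\ge f_i(x)+\langle\nabla f_i(x),z-x\rangle+\tfrac\mu2\|z-x\|^2 .
\]
\end{Ass}

\begin{Ass}[Smoothness]\label{ass:smooth}
The value $f^*:=\inf f$ is finite and each $\nabla f_i$ is $L$-Lipschitz. In particular,
\[
f_i(z)\le f_i(x)+\langle\nabla f_i(x),z-x\rangle+\tfrac L2\|z-x\|^2 .
\]
\end{Ass}

\begin{Ass}[Bounded variance]\label{ass:noise}
The samples $\xi_{i,t}\sim\mathcal D_i$ are independent of each other and of the initial point. For every $x$, the gradient $\nabla f_i(x;\xi_{i,t})$ has mean $\nabla f_i(x)$, and $\E\|\nabla f_i(x;\xi_{i,t})-\nabla f_i(x)\|^2\le\sigma^2$.
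\end{Ass}

\begin{Ass}[Graph connectivity]\label{ass:graph}
The mixing matrix $\bar W$ of one round satisfies $\bar W\one=\one$, $\one^\top\bar W=\one^\top$, and $\rho:=\|\bar W-\bJ\|_2^2<1$.
\end{Ass}

These are the hypotheses used in~\cite{flexgt}, where $\rho$ is written $\bar\rho_W$. Independence of the samples and $\rho<1$ are implicit there. The smoothness assumption in~\cite{flexgt} displays only the quadratic upper bound. For convex $f_i$ this is equivalent to the Lipschitz bound~\cite[Theorem~2.1.5]{nesterov}, and for nonconvex $f_i$ the Lipschitz bound is what \cite[Lemmas~3, 4, and~6]{flexgt} use.

\subsection{FlexGT and Acc-FlexGT Algorithms}

A round consists of $\beta$ local steps with stepsize $\gamma$, followed by $\alpha$ communications with a weight matrix $W$. FlexGT has $\bar W=W^\alpha$, while Acc-FlexGT takes for $\bar W$ an accelerated gossip polynomial in $W$. We use nothing about $\bar W$ beyond Assumption~\ref{ass:graph}, so both methods are covered.

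The rows of $\bx_t,\by_t\in\R^{n\times p}$ are the nodes' decision and tracking variables. Throughout round $k$, gradients are sampled at the snapshot $\bx_{\beta k}$: for $\beta k\le t<\beta(k+1)$, the matrix $G_t$ has rows $\nabla f_i(x_{i,\beta k};\xi_{i,t})$. Starting from a square-integrable $\bx_0$ and $\by_0=G_0$,
\begin{subequations}\label{alg}
\begin{align}
\by_{\beta k+j}&=\by_{\beta k}+G_{\beta k+j}-G_{\beta k},\qquad 0\le j<\beta,\\
\bx_{\beta(k+1)}&=\bar W\Big(\bx_{\beta k}-\gamma\sum_{j=0}^{\beta-1}\by_{\beta k+j}\Big),\\
\by_{\beta(k+1)}&=\bar W\big(\by_{\beta k}+G_{\beta(k+1)}-G_{\beta k}\big).\label{alg:y}
\end{align}
\end{subequations}
This is the recursion analyzed in~\cite[Eqs.~(3), (6), (7)]{flexgt}. (The pseudo-code there, read literally, samples $G_{\beta(k+1)}$ at the old snapshot. We follow the equations and the proof, which use the new one.)

\section{Main Results}\label{sec:main}

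For the convex cases we use the Lyapunov function of~\cite{flexgt}, with the coefficients chosen there:
\begin{equation}\label{V}
V_t:=\|\bar x_t-x^*\|^2+\frac{16\gamma\beta L}{n(1-\rho)}\|\tx_t\|^2+\frac{256\gamma^3\beta^3L\rho}{n(1-\rho)^3}\|\ty_t\|^2 .
\end{equation}

\begin{Thm}\label{thm}
Under Assumptions~\ref{ass:smooth}--\ref{ass:graph}, take any stepsize
\begin{equation}\label{step}
0<\gamma\le\min\Big\{\frac14,\frac{(1-\rho)^2}{32\rho}\Big\}\frac1{\beta L},
\end{equation}
where the second entry is $+\infty$ if $\rho=0$. Then the following hold for all $k\ge0$ and $K\ge1$.

\noindent\textbf{i) Strongly convex:} If Assumption~\ref{ass:convex} holds with $\mu>0$, then
\begin{equation}\label{sc}
\E V_{\beta(k+1)}\le\Big(1-\min\Big\{\mu\beta\gamma,\frac{1-\rho}4\Big\}\Big)\E V_{\beta k}
+\frac{\gamma^2\beta\sigma^2}{n}+\frac{1664\gamma^3\beta^3L\rho}{(1-\rho)^3}\sigma^2 .
\end{equation}
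\textbf{ii) Convex:} If Assumption~\ref{ass:convex} holds with $\mu\ge0$, then
\begin{equation}\label{cvx}
\frac1K\sum_{k=0}^{K-1}\E[f(\bar x_{\beta k})-f^*]\le\frac{\E V_0}{\gamma\beta K}
+\frac{\gamma\sigma^2}{n}+\frac{1664\gamma^2\beta^2L\rho}{(1-\rho)^3}\sigma^2 .
\end{equation}
\textbf{iii) Nonconvex:} Without Assumption~\ref{ass:convex},
\begin{equation}\label{nc}
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar x_{\beta k})\|^2
&\le\frac{2\E[f(\bar x_0)-f^*]}{\gamma\beta K}+\frac{8\gamma^2\beta^2L^2\rho\,\E\|\ty_0\|^2}{n(1-\rho)^3K}\\
&\quad+\frac{\gamma L\sigma^2}{n}+\frac{52\gamma^2\beta^2L^2\rho}{(1-\rho)^3}\sigma^2
+\frac{2L^2\E\|\tx_0\|^2}{n(1-\rho)K}.
\end{aligned}
\end{equation}
\end{Thm}

The proof is given in Section~\ref{sec:analysis}.

\begin{Rem}
Theorem~\ref{thm} implies \cite[Theorem~1]{flexgt}. For a stepsize of the order \eqref{step}, that theorem asserts \eqref{sc} with the minimum halved, \eqref{cvx} with the right-hand side doubled, and \eqref{nc} with the constants $8,8,4,3328$ in place of $2,8,1,52$. It omits the last term of \eqref{nc}, because its proof takes $\tx_0=0$ in that case. The range \eqref{step} contains all stepsizes allowed by that proof, which has $40$ in place of $32$ and a further condition. We also recover the stated constant $8$ in the $\ty_0$ term, for which the estimates displayed in~\cite{flexgt} give $512$.
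\end{Rem}

\begin{Rem}
The last term of \eqref{nc} cannot be dropped when $\tx_0\ne0$. Take $n=2$, $\bar W=\bJ$, $\sigma=0$, $f_1(x)=x^2/2$, $f_2=0$, and $\bx_0=(1,-1)^\top$. The other four terms vanish, yet $\bar x_\beta=-\gamma\beta/2$ is not stationary.
\end{Rem}

\section{Convergence Analysis}\label{sec:analysis}

\textbf{Proof sketch.} Let $g$ be the average of the exact local gradients. In one round, the mean iterate gains a multiple of $\|g\|^2$ and loses a multiple of the consensus error (Lemma~\ref{lem:descent}). The network error does the opposite (Lemma~\ref{lem:network}). A weighted sum of the two lemmas gives the theorem.

Put $h=\gamma\beta$ and $\delta=1-\rho$, so that \eqref{step} reads $hL\le1/4$ and $\rho hL\le\delta^2/32$. These bounds and Assumptions~\ref{ass:smooth}--\ref{ass:graph} are in force throughout. Fix a round $k$. Write $\bx,\by$ for the variables at time $\beta k$ and $\bx^+,\by^+$ for those at time $\beta(k+1)$. Let $\E_k$ denote expectation given $\bx_0$ and the samples with $t<\beta k$; these determine $\bx$. Set
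\[
g=\frac1n\sum_{i=1}^n\nabla f_i(x_i),\qquad
N_j=G_{\beta k+j}-\nabla F(\bx)\quad(0\le j<\beta),\qquad
N_\beta=G_{\beta(k+1)}-\nabla F(\bx^+).
\]
Under $\E_k$, the rows of $N_0,\dots,N_\beta$ are centered and pairwise uncorrelated, with second moments at most $\sigma^2$. The recursion \eqref{alg} preserves $\one^\top\by_t=\one^\top G_t$, so $\bar x^+-\bar x=-hg-\gamma\sum_{j<\beta}\bar N_j$. Hence
\begin{equation}\label{mean}
\E_k[\bar x^+-\bar x]=-hg,\qquad
\E\|\bar x^+-\bar x\|^2\le h^2\E\|g\|^2+\frac{\gamma^2\beta\sigma^2}{n}.
\end{equation}

\subsection{Key Lemmas}

We measure progress by a potential $\Phi$ and an error $D$, chosen as follows:
\begin{align*}
&\text{convex cases:} &\Phi(x)&=\|x-x^*\|^2, & D(x)&=f(x)-f^*;\\
&\text{nonconvex case (with $\mu:=0$):} &\Phi(x)&=\tfrac2L\big(f(x)-f^*\big), & D(x)&=\tfrac1L\|\nabla f(x)\|^2 .
\end{align*}

\begin{Lem}[Descent]\label{lem:descent}
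For either choice,
\[
\E\Phi(\bar x^+)\le(1-\mu h)\E\Phi(\bar x)-h\E D(\bar x)-h^2\E\|g\|^2+hL|\tx|^2+\frac{\gamma^2\beta\sigma^2}{n}.
\]
\end{Lem}

\begin{proof}
In both cases $\nabla\Phi$ is $2$-Lipschitz, so $\Phi(\bar x^+)\le\Phi(\bar x)+\langle\nabla\Phi(\bar x),\bar x^+-\bar x\rangle+\|\bar x^+-\bar x\|^2$. By \eqref{mean} and $h/(2L)\ge2h^2$, it suffices to show
\begin{equation}\label{angle}
\langle\nabla\Phi(\bar x),g\rangle\ge\mu\Phi(\bar x)+D(\bar x)+\frac{\|g\|^2}{2L}-\frac Ln\|\tx\|^2 .
\end{equation}
In the nonconvex case, the left side equals $(\|\nabla f(\bar x)\|^2+\|g\|^2-\|\nabla f(\bar x)-g\|^2)/L$, and $\|\nabla f(\bar x)-g\|^2\le L^2\|\tx\|^2/n$. This gives \eqref{angle}.

In the convex cases, bound $f_i(z)$ from above and $f_i(x^*)$ from below by expanding both at $x_i$ (Assumptions~\ref{ass:smooth} and~\ref{ass:convex}). Subtracting, averaging over $i$, and using \eqref{pyth}, we get for every $z$
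\begin{equation}\label{oracle}
0\le D(z)\le\langle g,z-x^*\rangle+\frac L2\|z-\bar x\|^2+\frac L{2n}\|\tx\|^2-\frac\mu2\Phi(\bar x).
\end{equation}
Adding the instances $z=\bar x$ and $z=\bar x-g/L$ gives \eqref{angle}.
\end{proof}

The second lemma does not involve convexity. Its parameters $u,v$ are left free so that we can match both the weights in \eqref{V} and the constant $8$ in \eqref{nc}.

\begin{Lem}[Network error]\label{lem:network}
For $u,v>0$, let $w=\rho h^2/(uv)$ and $\varepsilon=\rho hL/\sqrt{uv}$. If $r_x:=\rho+u+2\varepsilon$ and $r_y:=\rho+v+4\varepsilon$ are at most $1$, then
\[
|\tx^+|^2+w|\ty^+|^2\le r_x|\tx|^2+r_yw|\ty|^2+\frac{\delta h^2}{8}\E\|g\|^2+\frac{13}2w\sigma^2 .
\]
\end{Lem}

\begin{proof}
Let $\bq_j=\by+N_j-N_0$ for $0\le j\le\beta$. Since $(\bI-\bJ)\bar W=(\bar W-\bJ)(\bI-\bJ)=\bar W-\bJ$, the recursion \eqref{alg} gives
\begin{equation}\label{round}
\tx^+=(\bar W-\bJ)\Big(\tx-\gamma\sum_{j<\beta}\tq_j\Big),\qquad
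\ty^+=(\bar W-\bJ)\big(\tq_\beta+\nabla F(\bx^+)-\nabla F(\bx)\big).
\end{equation}
By \eqref{alg:y}, $\by-\E_k\by$ equals $\bar WN_0$ (or $N_0$ if $k=0$), so $|\ty-\E_k\ty|\le\sigma$. Also $|N_j-N_0|\le\sqrt2\sigma$. Every $\tq_j$ has conditional mean $\E_k\ty$, and therefore
\begin{equation}\label{noise}
|\tq_j|^2=|\E_k\ty|^2+|\tq_j-\E_k\ty|^2\le|\ty|^2+(1+\sqrt2)^2\sigma^2\le|\ty|^2+6\sigma^2=:B^2 .
\end{equation}

Write $a=|\tx|$, $b=\sqrt w\,B$, and $d=|\bx^+-\bx|$. The triangle inequality in \eqref{round} yields
\[
|\tx^+|\le\sqrt\rho\,(a+hB)=\sqrt\rho\,a+\sqrt{uv}\,b,\qquad
\sqrt w\,|\ty^+|\le\sqrt{w\rho}\,(B+Ld)=\sqrt\rho\,b+\varepsilon d .
\]
By Cauchy--Schwarz, $(\sqrt\rho\,s+\sqrt\theta\,t)^2\le(\rho+\theta)s^2+t^2$ whenever $0\le\theta\le1-\rho$. Taking $\theta=u$ and $\theta=2\varepsilon$, we obtain
\begin{equation}\label{squares}
|\tx^+|^2\le(\rho+u)a^2+vb^2,\qquad w|\ty^+|^2\le(\rho+2\varepsilon)b^2+\frac\varepsilon2d^2 .
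\end{equation}
In particular $|\tx^+|^2\le a^2+b^2$, so \eqref{pyth} and \eqref{mean} give
\[
d^2=|\tx^+-\tx|^2+\E\|\bar x^+-\bar x\|^2\le4(a^2+b^2)+h^2\big(\E\|g\|^2+\sigma^2\big).
\]
Adding the two inequalities in \eqref{squares}, we conclude that
\[
|\tx^+|^2+w|\ty^+|^2\le r_xa^2+r_yb^2+\frac{\varepsilon h^2}2\big(\E\|g\|^2+\sigma^2\big).
\]
The lemma follows because $r_yb^2\le r_yw|\ty|^2+6w\sigma^2$, $\varepsilon\le\delta/4$, and $\varepsilon h^2=whL\sqrt{uv}\le w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Choose $u$, $v$, and a multiplier $c$ as in the first three columns below. The other columns follow from the definitions and $\rho hL\le\delta^2/32$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc|cccc}
 & u & v & c & cw & \varepsilon\le & r_x\le & r_y\le\\ \hline
\text{convex cases} & \delta/4 & \delta/4 & 16hL/\delta & 256h^3L\rho/\delta^3 & \delta/8 & 1-\delta/2 & 1-\delta/4\\
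\text{nonconvex case} & \delta/3 & 3\delta/4 & 2hL/\delta & 8h^3L\rho/\delta^3 & \delta/16 & 1-\delta/2 & 1
\end{array}
\]
Let $\Psi_k=\E\Phi(\bar x_{\beta k})+c|\tx_{\beta k}|^2+cw|\ty_{\beta k}|^2$, and add $c$ times Lemma~\ref{lem:network} to Lemma~\ref{lem:descent}. Since $c\delta/8\le2hL\le1$, the terms in $\E\|g\|^2$ can be dropped, leaving
\begin{equation}\label{master}
\Psi_{k+1}\le(1-\mu h)\E\Phi(\bar x)+\Big(r_x+\frac{hL}c\Big)c|\tx|^2+r_y\,cw|\ty|^2-h\E D(\bar x)+S,
\end{equation}
where $S:=\gamma^2\beta\sigma^2/n+\frac{13}2cw\sigma^2$. In both rows of the table, the factors $1-\mu h$, $r_x+hL/c$, and $r_y$ are at most $1$. Summing over $k$ and using $\Psi_K\ge0$ gives
\begin{equation}\label{sum}
\frac1K\sum_{k=0}^{K-1}\E D(\bar x_{\beta k})\le\frac{\Psi_0}{hK}+\frac Sh .
\end{equation}

\textbf{Strongly convex case.} In the first row, $\Psi_k=\E V_{\beta k}$, and both $r_x+hL/c$ and $r_y$ are at most $1-\delta/4$. As $D\ge0$ and $\frac{13}2\cdot256=1664$, inequality \eqref{master} gives \eqref{sc}.

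\textbf{Convex case.} With the first row, \eqref{sum} is \eqref{cvx}.

\textbf{Nonconvex case.} With the second row, \eqref{sum} multiplied by $L$ is \eqref{nc}. \hfill$\square$

\section{Conclusions}\label{sec:conclusion}

The three convergence guarantees for FlexGT and Acc-FlexGT follow from the single inequality \eqref{master}. Convexity is needed only to verify \eqref{angle}, and the correlation between the tracker and the noise is handled once, in \eqref{noise}. Since the bounds hold on the whole range \eqref{step}, the stepsize can be tuned to the horizon as in~\cite{flexgt}. The orders of the rates are unchanged.

\end{document}
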